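# Re-noising removes the domain shift in Plug-and-Play: a dimension-free stability theorem for arbitrary priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) algorithms evaluate a denoiser on iterates that are not distributed like its training data. Stochastic deNOising REgularization (SNORE) adds fresh Gaussian noise before each evaluation in order to close this gap. In high dimension the gap remains, since any fixed error per pixel can make a re-noised iterate distinguishable from the training data. We prove that the denoiser nevertheless returns almost the same output on both. For every prior with finite variance, and at most noise levels, the MMSE denoiser is $1/3$-Hölder stable on re-noised images around the prior, with a constant independent of the prior and of the image size. The bound extends to a learned model through its training loss per pixel. Its exponents are optimal, and it fails without fresh noise. Stability is lost exactly at the noise levels where the optimal denoising error jumps, and we show that two-dimensional Markov random fields have no such level.

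## 1. Introduction

Image restoration is commonly cast as the minimization of $\mathcal F(x,y)+\alpha\mathcal R(x)$, where $\mathcal F$ compares an image $x\in\mathbb R^d$ with an observation $y$ and $\mathcal R$ encodes a prior. PnP methods (Venkatakrishnan et al., 2013) and Regularization by Denoising (RED; Romano et al., 2017) access $\mathcal R$ only through a Gaussian denoiser. This denoiser is trained on noisy images and then applied to nearly clean ones.

Renaud, Prost, Leclaire and Papadakis (2024) designed SNORE to correct this mismatch. Their hypothesis is that denoising a re-noised iterate avoids the domain shift, and that this explains part of the success of diffusion-based solvers. Their convergence analysis does not test the hypothesis. It assumes that the learned denoiser is uniformly accurate on a ball, which leaves no domain shift to avoid.

The hypothesis is not obvious in high dimension. Suppose that an iterate differs from a clean image by $\delta$ per pixel. Noise of level $\sigma$ hides this difference only when $\delta\lesssim\sigma/\sqrt d$. For fixed $\delta/\sigma$, the two noisy laws can become mutually singular as $d$ grows. Moreover, the Lipschitz constant of an exact denoiser can grow with $d$.

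In this work, we prove the hypothesis when $\delta/\sigma$ is a small constant, whatever the dimension. The prior need not be smooth, log-concave or low-dimensional.

**Contributions.** **(a)** We bound the change in the denoiser output caused by an error in the iterate and an error in the learned model (Theorem 3.2). This controls the bias of SNORE independently of the image size (Proposition 3.10). **(b)** We characterize the noise levels at which stability holds (Proposition 3.5), and we show that it holds at every level for planar Markov fields (Proposition 3.7). The same argument proves the translation-invariant planar case of a conditional mixing conjecture of Rebeschini and van Handel (Proposition 3.8). **(c)** We show that both exponents are optimal, and that the theorem is false for RED and for perturbations chosen after the noise (Proposition 4.1).

## 2. Re-noising and domain shift

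We first recall SNORE (Section 2.1), then define the quantities entering our bounds (Section 2.2) and discuss earlier work (Section 2.3).

### 2.1 Background

**Notation.** For a random vector $V\in\mathbb R^d$, we use the per-pixel norm
$$\|V\|_*^2=\tfrac1d\,\mathbb E\|V\|^2 .$$
The vectors $Z,Z'$ are standard Gaussian, independent of each other and of all images. The letter $C$ denotes a universal constant that may change from line to line.

**MMSE denoiser.** For a law $p$ on $\mathbb R^d$, let $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The Minimum Mean Square Error (MMSE) denoiser and its risk are
$$D^p_\sigma(z)=\mathbb E[X\mid X+\sigma Z=z],\qquad M_p(\sigma)=\|X-D^p_\sigma(X+\sigma Z)\|_*^2,\qquad X\sim p .$$
The function $M_p$ is nondecreasing and $M_p(\sigma)\le\sigma^2$.

**SNORE.** Up to an additive constant, the SNORE regularization and its gradient are
$$\mathcal R_\sigma(x)=\mathrm{KL}\big(\mathcal N(x,\sigma^2I)\,\|\,p_\sigma\big),\qquad \nabla\mathcal R_\sigma(x)=\frac{x-\mathbb E D^p_\sigma(x+\sigma Z)}{\sigma^2}.$$
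Given a learned denoiser $D_\sigma$, the algorithm addresses $\mathcal J=\mathcal F(\cdot,y)+\alpha\mathcal R_\sigma$ by the iteration
$$x_{k+1}=x_k-\gamma\nabla\mathcal F(x_k,y)-\frac{\alpha\gamma}{\sigma^2}\big(x_k-D_\sigma(x_k+\sigma Z_k)\big).\tag{1}$$
RED evaluates $D_\sigma(x_k)$ instead.

### 2.2 Measuring the shift

**Error in the iterate.** We model an iterate by a random image $U$, coupled in any way with a clean image $X\sim p$, such that $\|U-X\|_*\le\delta$. The error may be chosen adversarially given $X$. The image $X$ need not be the ground truth of the inverse problem. The best $\delta$ is therefore $W_2(\mathrm{Law}(U),p)/\sqrt d$, where $W_2$ is the Wasserstein distance.

**Error in the model.** A learned model is another law $\hat p$. Its error is
$$\kappa=\frac1d\,\mathrm{KL}(p_\sigma\|\hat p_\sigma)=\int_\sigma^\infty\big\|(D^{\hat p}_s-D^p_s)(X+sZ)\big\|_*^2\,\frac{ds}{s^3}.\tag{2}$$
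The second equality is due to Verdú (2010). Thus $\kappa$ is the excess diffusion training loss per pixel.

**Oscillation of the risk.** The prior enters our bound only through
$$\Delta_p(\sigma,\eta)=M_p(e^{\eta}\sigma)-M_p(e^{-\eta}\sigma).$$

**Definition.** For $K\ge1$, a noise level $\sigma$ is *$K$-regular* for $p$ if $\Delta_p(\sigma,\eta)\le K\eta\sigma^2$ for all $\eta\in(0,1]$.

### 2.3 Related works

**Re-noising in PnP.** Bendel et al. (2025) shape the injected noise so that the input error of the denoiser is white. Park et al. (2026) relate noise injection to the escape from saddle points, and Sommerhoff and Moeller (2026) study the averaged denoiser within ADMM. Hurault (2026) proves convergence with annealed noise levels. Recovery guarantees are given by Wolf et al. (2026) and Lee et al. (2026). To our knowledge, no earlier result gives stability of the denoiser at a fixed distance per pixel for arbitrary priors. Randomized smoothing (Cohen et al., 2019) applies to any bounded map, but only for $\delta$ of order $\sigma/\sqrt d$.

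**Information and estimation.** We rely on the I-MMSE formula (Guo et al., 2005). Polyanskiy and Wu (2016) prove Wasserstein continuity of smoothed entropies. Like (2), this controls risks integrated over the noise level, whereas we control outputs at a single level. Saha and Guntuboyina (2020) bound the excess risk at one level by a Hellinger distance, which saturates when $\kappa$ is fixed and $d$ grows. The use of a weak side channel together with concavity comes from high-dimensional Bayesian inference (Montanari, 2008; Barbier, 2021). The exponent $1/3$ also appears for gradients of convex functions, with dimension-dependent constants (Carlier et al., 2024).

**Planar fields.** In two dimensions, quenched disorder removes first-order phase transitions (Imry and Ma, 1975; Aizenman and Wehr, 1990). Our planar argument borrows the use of an undetectable perturbation and of a well-chosen scale from quantitative versions of this result (Chatterjee, 2018; Dario et al., 2024). It needs only a bound on mutual information, so hard constraints are allowed. El Alaoui and Montanari (2021) study local estimators on amenable graphs with side information, and Hu et al. (2025) connect local denoisers with phases of data distributions.

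## 3. Stability Analysis

We treat arbitrary priors in Section 3.1, planar priors in Section 3.2 and the algorithm in Section 3.3. Proofs are in Appendices A and B, and the assumptions are discussed in Appendix D.

### 3.1 Arbitrary priors

**Assumption 3.1.** The laws $p$ and $\hat p$ have finite second moments, $X\sim p$ and $\|U-X\|_*\le\delta$. The noise $Z$ is independent of $(X,U)$.

**Theorem 3.2.** *Under Assumption 3.1, for every $d\ge1$, $\sigma>0$ and $\eta\in(0,1]$,*
$$\big\|D^{\hat p}_\sigma(U+\sigma Z)-D^p_\sigma(X+\sigma Z)\big\|_*^2\le C\Big(\Delta_p(\sigma,\eta)+\eta\sigma^2+\frac{\delta^2}{\eta^2}+\frac{\kappa\sigma^2}{\eta}\Big).\tag{3}$$

The left side compares what SNORE computes with what the exact denoiser returns on a true training input. The choice $\hat p=p$ gives stability of the exact denoiser. Since $M_p$ is monotone, its oscillation is small at most levels, which leads to explicit rates.

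**Proposition 3.3.** *For every $p$ and $\sigma_0>0$, the levels in $[\sigma_0,e\sigma_0]$ that are not $K$-regular have measure at most $C/K$ for $d\sigma/\sigma$. At a $K$-regular level, under Assumption 3.1 with $\delta\le\sigma$ and $\kappa\le1$,*
$$\big\|D^{\hat p}_\sigma(U+\sigma Z)-D^p_\sigma(X+\sigma Z)\big\|_*^2\le C\sigma^2\Big[\Big(\frac{K\delta}{\sigma}\Big)^{2/3}+(K\kappa)^{1/2}\Big].\tag{4}$$

The set of regular levels depends on $p$ only. The perturbation and the model may therefore be chosen after $\sigma$.

One ingredient of the theorem is of separate interest. If the noisy versions of $U$ look like noisy samples of a model, then the denoiser of that model is nearly optimal for $U$.

**Proposition 3.4.** *Let $U\sim q$, where $q$ and $\hat p$ have finite second moments, and let $k=\frac1d\mathrm{KL}(q_\sigma\|\hat p_\sigma)$. For every $h\in(0,1]$,*
$$\|U-D^{\hat p}_\sigma(U+\sigma Z)\|_*^2\le M_q\big((1+h)\sigma\big)+\sigma^2\Big(2h+\frac{5k}{h}\Big).$$

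The next statement shows that jumps of the risk are the only obstruction to stability.

**Proposition 3.5.** *Fix $\sigma>0$. Let $\mathcal P$ be a family of priors, in arbitrary dimensions, with $\|X\|_*\le1$. Define*
$$\omega(\delta)=\sup_{p\in\mathcal P}\ \sup_{\|U-X\|_*\le\delta}\|D^p_\sigma(U+\sigma Z)-D^p_\sigma(X+\sigma Z)\|_* .$$
*Then $\omega(\delta)\to0$ as $\delta\to0$ if and only if $\sup_{p\in\mathcal P}\Delta_p(\sigma,\eta)\to0$ as $\eta\to0$.*

### 3.2 Planar priors

Jumps occur for priors built from error-correcting codes (Merhav et al., 2010). We now show that planar geometry excludes them.

**Assumption 3.6.** The pixels are indexed by $\{1,\dots,n\}^2$ and take values in $[-1,1]$. For every square $Q$ of side $L$ in this grid, the mutual information satisfies $I(X_Q;X_{Q^c})\le JL$.

Every Markov random field of range $r$ with $m$ grey levels satisfies this assumption with $J=4r\log m$, whatever its interactions. Indeed, $X_Q$ depends on the exterior only through its inner boundary strip of width $r$. Stationarity is not required.

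**Proposition 3.7.** *Under Assumption 3.6, for every $n$, every $\sigma>0$ and $0<\eta\le1/20$,*
$$\Delta_p(\sigma,\eta)\le\frac{C(1+J\sigma^2)}{\sqrt{\log\log(1/\eta)}}.$$
*Hence, at every noise level, the left side of (3) tends to zero as $(\delta,\kappa)\to0$, uniformly in $n$, in $\hat p$ and in all such priors.*

The proof shows that revealing the clean image outside a large patch hardly helps to denoise the patch. This mechanism is not specific to Gaussian noise.

**Proposition 3.8.** *Let $X$ be a translation-invariant, finite-range Markov random field on $\mathbb Z^2$ with a finite alphabet. Let $Y$ be obtained by passing the pixels independently through a finite channel whose rows are positive and linearly independent. Let $\Lambda_\ell=\{-\ell,\dots,\ell\}^2$. For every finite set $B$,*
$$\mathbb P(X_B=\cdot\mid Y,X_{\Lambda_\ell^c})\longrightarrow\mathbb P(X_B=\cdot\mid Y)\quad\text{in }L^1\text{ as }\ell\to\infty .$$

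This property is called conditional mixing. Rebeschini and van Handel (2015) conjectured it for mixing binary fields observed through independent bit flips, and proved it under a monotonicity assumption. Proposition 3.8 covers translation-invariant planar fields without monotonicity.

### 3.3 Biased algorithm analysis

**Assumption 3.9.** The level $\sigma$ is $K$-regular for $p$, which has a finite second moment. The data-fidelity is nonnegative and its gradient is $L_{\mathcal F}$-Lipschitz. The learned denoiser satisfies one of the following conditions.

- **(a)** $D_\sigma=D^{\hat p}_\sigma$, with $\hat p$ as in Assumption 3.1 and $\kappa\le1$.
- **(b)** $D_\sigma$ is $L_D$-Lipschitz and $\|(D_\sigma-D^p_\sigma)(X+\sigma Z)\|_*\le\varepsilon$.

In case (a), let $\beta^2$ be the right side of (4). In case (b), let $\beta^2=C\sigma^2(K\delta/\sigma)^{2/3}+(\varepsilon+L_D\delta)^2$.

**Proposition 3.10.** *Under Assumption 3.9, set $L_{\mathcal J}=L_{\mathcal F}+\alpha/\sigma^2$ and take $\gamma\le1/L_{\mathcal J}$. Suppose that the iterates of (1) satisfy $W_2(\mathrm{Law}(x_k),p)\le\delta\sqrt d$ for $k<N$, with $\delta\le\sigma$. Then*
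$$\|(D_\sigma-D^p_\sigma)(x_k+\sigma Z_k)\|_*\le2\beta\qquad(k<N),$$
$$\frac1N\sum_{k<N}\|\nabla\mathcal J(x_k)\|_*^2\le\frac{2\,\mathbb E\mathcal J(x_0)}{\gamma Nd}+\frac{\alpha^2}{\sigma^4}\big(6\beta^2+2\gamma L_{\mathcal J}\sigma^2\big).$$

Laws and expectations include the randomness of $y$. The objective $\mathcal J$ is built on the true prior, and the accuracy of $D_\sigma$ is measured only on training data.

## 4. Examples

The following examples show that Section 3.1 cannot be improved in four respects. They are proved in Appendix C.

**Proposition 4.1.** *Each statement below holds at a $2$-regular noise level, with $\sigma=1$ in (a)–(c).*

- **(a) No re-noising.** *There are $p,\hat p$ such that, as $d\to\infty$, $\kappa\to0$ and $\|D^{\hat p}_\sigma(X)-D^p_\sigma(X)\|_*\to1/2$.*
- **(b) Perturbation after the noise.** *There are $p,\hat p$ and a function $W$ of $Y=X+\sigma Z$ such that $\kappa\to0$ and $\|W\|_*\to0$, while $\|D^{\hat p}_\sigma(Y+W)-D^p_\sigma(Y)\|_*\ge1/4$ for large $d$.*
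- **(c) Exponent of $\delta$.** *For every small $\delta>0$ and all large $d$, there are $p=\hat p$ and $U$ satisfying Assumption 3.1 for which the left side of (4) is at least $\delta^{2/3}/9$.*
- **(d) Exponent of $\kappa$.** *For every small $\kappa_0>0$ and all large $d$, there are $p,\hat p$ and $\sigma^2\in[1/2,1]$ with $\kappa\le\kappa_0$ for which the left side of (4), with $U=X$, is at least $\sqrt{\kappa_0/50}$.*

By (a), RED can suffer a domain shift of order one on a perfectly clean image. By (b), it is not enough that the input is close to a noisy image. The noise must be drawn after the iterate is formed, as it is in SNORE.

## 5. Conclusion

Re-noising transfers the behavior of a denoiser from its training distribution to a neighborhood of the prior whose radius per pixel does not shrink with the image size. This holds for arbitrary priors at most noise levels, with optimal exponents, and for planar Markov fields at all levels. The result is local: we do not prove that the iterates of SNORE remain in this neighborhood for a given ill-posed problem. The best modulus in Proposition 3.7 is also left open.

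# Supplementary Material

Appendix A proves the results of Section 3.1, Appendix B those of Sections 3.2 and 3.3, and Appendix C those of Section 4. Appendix D discusses the assumptions.

## A. Proofs of Section 3.1

### A.1 Tools

When $\sigma=1$ we write $D^\mu=D^\mu_1$. We use three standard facts.

**Convex potential.** For a law $\mu$, let
$$f^\mu(z)=\log\int e^{\langle z,x\rangle-\|x\|^2/2}\,\mu(dx).$$
Then $\mu_1=e^{f^\mu}\phi$, where $\phi$ is the standard Gaussian density. The gradient of $f^\mu$ is $D^\mu$ and its Hessian is the posterior covariance, so $f^\mu$ is convex.

By Jensen's inequality, the posterior mean of $\|z-x\|^2$ is at most $-2\log((2\pi)^{d/2}\mu_1(z))$, which grows at most quadratically in $z$. This justifies the expectations and Gaussian integrations by parts below.

**Orthogonality.** If $V$ is $\mathcal G$-measurable, then
$$\|V-\mathbb E[X|\mathcal G]\|_*^2=\|X-V\|_*^2-\|X-\mathbb E[X|\mathcal G]\|_*^2.\tag{5}$$

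**I-MMSE formula.** Let $(X,S)$ be independent of $Z$, and let $M_{X|S}(s)$ be the optimal risk for estimating $X$ from $(X+sZ,S)$. The formula of Guo et al. (2005), applied conditionally on $S$, reads
$$\frac1d\,I(X;X+sZ\mid S)=\int_s^\infty M_{X|S}(r)\,\frac{dr}{r^3}.\tag{6}$$

**Lemma A.1.** *If $X\sim p$ and $0<s_1<s_2$, then*
$$M_p(s_1)\le M_{X|S}(s_2)+\frac{s_2^2}{\log(s_2/s_1)}\cdot\frac{I(X;S)}{d}.$$

*Proof.* Let $Y=X+s_1Z$. The chain rule and data processing give
$$I(X;Y)-I(X;Y|S)=I(S;Y)\le I(X;S).$$
By (6), $\int_{s_1}^\infty(M_p-M_{X|S})(r)\,r^{-3}dr\le I(X;S)/d$. The difference $M_p-M_{X|S}$ is nonnegative, and on $[s_1,s_2]$ it is at least $M_p(s_1)-M_{X|S}(s_2)$. Finally, $\int_{s_1}^{s_2}r^{-3}dr\ge s_2^{-2}\log(s_2/s_1)$. ∎

The next lemma reveals a noisy copy of the perturbation. This carries little information, yet it suffices to turn a noisy version of $X$ into a noisy version of $U$.

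**Lemma A.2.** *Let $X\sim p$ and $U\sim q$ with $\|U-X\|_*\le\delta$. For $s,h>0$, set $\tau^2=s^2(e^{2h}-1)$ and $S=U-X+\tau Z'$. Then*
$$M_p(e^{-h}s)-\frac{\delta^2}{4h^2}\ \le\ M_{X|S}(s)\ \le\ \Big(\sqrt{M_q(e^hs)}+\delta\Big)^2 .$$

*Proof.* We have $I(X;S)\le I(U-X;S)\le d\delta^2/(2\tau^2)$ and $\tau^2\ge2hs^2$. Lemma A.1 gives the lower bound.

The sum $(X+sZ)+S=U+sZ+\tau Z'$ is a noisy version of $U$ at level $e^hs$. Applying $D^q_{e^hs}$ to it gives an estimator of $X$ whose error is at most $\sqrt{M_q(e^hs)}+\delta$. ∎

### A.2 Proof of Proposition 3.4

By scaling, take $\sigma=1$. Let $Y=U+Z$. Given $Y$, draw $X'$ from the posterior of the model $\hat p$, independently of $U$. Define
$$R=\|U-D^{\hat p}(Y)\|_*^2,\qquad V=\|X'-D^{\hat p}(Y)\|_*^2,\qquad\rho=\|Y-X'\|_*^2 .$$
Gaussian integration by parts gives $\mathbb E\langle Z,D^{\hat p}(Y)\rangle=dV$. Hence $\|Y-D^{\hat p}(Y)\|_*^2=R+1-2V$. Adding $V$ gives $\rho$, so
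$$R=(\rho-1)+V.\tag{7}$$

*Bound on $\rho$.* Compare the law of $(X',Y)$ with the joint law of a sample of $\hat p$ and its noisy version. They have the same conditional law given the second component, so their relative entropy is $dk$. By data processing,
$$\mathrm{KL}\big(\mathrm{Law}(Y-X')\,\|\,\mathcal N(0,I)\big)\le dk .$$
Gaussians maximize entropy for a given second moment. Therefore $2k\ge\rho-1-\log\rho\ge(\sqrt\rho-1)^2$, which yields
$$\sqrt\rho\le1+\sqrt{2k},\qquad \rho-1\le2\sqrt{2k}+2k\le h+\frac{4k}h.\tag{8}$$

*Bound on $V$.* Let $Y_h=Y+hZ$. By convexity,
$$\mathbb Ef^{\hat p}(Y_h)-\mathbb Ef^{\hat p}(Y)\ge h\,\mathbb E\langle D^{\hat p}(Y),Z\rangle=hdV .$$
Write $\mathsf H$ for differential entropy. Since $\hat p_1$ is a probability density, $\mathbb E\log\hat p_1(Y_h)\le-\mathsf H(Y_h)$. By definition of $k$, $\mathbb E\log\hat p_1(Y)=-\mathsf H(Y)-dk$. Also $\mathbb E\|Y_h\|^2-\mathbb E\|Y\|^2=d(2h+h^2)$. Thus
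$$hV\le k+h+\frac{h^2}2+\frac{\mathsf H(Y)-\mathsf H(Y_h)}d .$$
By (6), the last term equals $\int_1^{1+h}M_q(r)r^{-3}dr-\log(1+h)$. It is at most $hM_q(1+h)-h+h^2/2$. We obtain
$$V\le M_q(1+h)+h+\frac kh .$$
Combining this with (7) and (8) proves the proposition. ∎

### A.3 Proof of Theorem 3.2

By scaling, take $\sigma=1$. Let $q$ be the law of $U$, and set
$$Y=X+Z,\qquad\tilde Y=U+Z,\qquad h=\frac\eta3,\qquad B=\Delta_p(1,\eta)+\eta+\frac{\delta^2}{\eta^2}+\frac\kappa\eta .$$
For $0\le M\le e^2$, the inequality $2\delta\le\eta+\delta^2/\eta$ gives $(\sqrt M+\delta)^2\le M+CB$.

**Step 1: the risk curves are close.** Apply Lemma A.2 with $s=e^{-h}$. Apply it again with $s=e^{2h}$ and the roles of $X$ and $U$ exchanged. This gives
$$M_p(e^{-2h})-CB\le M_q(1)\le M_q(e^h)\le M_p(e^{3h})+CB .$$
From now on, let $S=U-X+\tau Z'$ with $\tau^2=e^{2h}-1$. Lemma A.2 with $s=1$ gives
$$M_p(e^{-h})-CB\le M_{X|S}(1)\le M_p(1).$$
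Since $\Delta_p(1,\eta)\le B$, the four numbers
$$M_p(1),\qquad M_{X|S}(1),\qquad M_q(1),\qquad M_q(e^h)\tag{9}$$
differ from one another by at most $CB$.

**Step 2: the two exact denoisers are close.** Let $G=\mathbb E[X|Y,S]$ and $H=\mathbb E[U|Y+S]$. Since $Y+S=\tilde Y+\tau Z'$, the vector $H$ is a function of $(Y,S)$ and also a function of $(\tilde Y,Z')$. Moreover $D^q(\tilde Y)=\mathbb E[U|\tilde Y,Z']$. Three applications of (5) give
$$\begin{aligned}
\|D^p(Y)-G\|_*^2&=M_p(1)-M_{X|S}(1),\\
\|G-H\|_*^2&=\|X-H\|_*^2-M_{X|S}(1)\le\Big(\sqrt{M_q(e^h)}+\delta\Big)^2-M_{X|S}(1),\\
\|H-D^q(\tilde Y)\|_*^2&=M_q(e^h)-M_q(1).
\end{aligned}$$
By (9), each line is at most $CB$. Hence
$$\|D^p(Y)-D^q(\tilde Y)\|_*^2\le CB.\tag{10}$$

**Step 3: the model still fits the re-noised iterate.** Proposition 3.4, applied to $p$ and $\hat p$, together with (5) gives
$$\|D^{\hat p}(Y)-D^p(Y)\|_*^2\le M_p(1+h)-M_p(1)+2h+\frac{5\kappa}h\le CB.\tag{11}$$
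Let
$$\tilde\kappa=\tfrac1d\mathrm{KL}(q_1\|\hat p_1)=\tfrac1d\mathbb E\big[f^q(\tilde Y)-f^{\hat p}(\tilde Y)\big].$$
By convexity,
$$f^q(\tilde Y)\le f^q(Y)+\langle D^q(\tilde Y),U-X\rangle,\qquad f^{\hat p}(\tilde Y)\ge f^{\hat p}(Y)+\langle D^{\hat p}(Y),U-X\rangle .$$
We also have $\mathbb Ef^q(Y)\le\mathbb Ef^p(Y)$, because $\mathrm{KL}(p_1\|q_1)\ge0$. With (10) and (11), it follows that
$$\tilde\kappa\le\kappa+\delta\,\|D^q(\tilde Y)-D^{\hat p}(Y)\|_*\le\kappa+C\delta\sqrt B .$$
Since $\delta/\eta\le\sqrt B$, we get $\tilde\kappa/h\le CB$.

**Step 4: conclusion.** Proposition 3.4, applied to $q$ and $\hat p$, together with (5) and (9) gives
$$\|D^{\hat p}(\tilde Y)-D^q(\tilde Y)\|_*^2\le M_q(e^h)-M_q(1)+2h+\frac{5\tilde\kappa}h\le CB .$$
The theorem follows from this bound and (10). ∎

### A.4 Proof of Proposition 3.3

Let $\nu$ be the measure on $\mathbb R$ with distribution function $u\mapsto M_p(e^u)$, restricted to $[\log\sigma_0-1,\log\sigma_0+2]$. Its mass is at most $e^4\sigma_0^2$. If $e^u\in[\sigma_0,e\sigma_0]$ is not $K$-regular, then $\nu([u-\eta,u+\eta])>K\eta\sigma_0^2$ for some $\eta\le1$. By the Hardy–Littlewood maximal inequality, the set of such $u$ has measure at most $C/K$.

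For (4), apply Theorem 3.2 with
$$\eta=\max\big\{(\delta^2/(K\sigma^2))^{1/3},\,(\kappa/K)^{1/2}\big\}\le1 .$$
If $\delta=\kappa=0$, let $\eta\to0$ instead. ∎

### A.5 Proof of Proposition 3.5

Sufficiency follows from Theorem 3.2 with $\hat p=p$. For necessity, assume $\omega(\delta)\to0$ and let $\eta\le1$.

First take $U=e^{-\eta}X$, so that $\|U-X\|_*\le\eta$. The vector $D^p_\sigma(U+\sigma Z)$ is a function of $X+e^\eta\sigma Z$. Therefore
$$\sqrt{M_p(e^\eta\sigma)}\le\sqrt{M_p(\sigma)}+\omega(\eta).$$

Next take $U=e^{2\eta}X$, with law $q$, so that $\|U-X\|_*\le7\eta$. By convexity of relative entropy, $\frac1d\mathrm{KL}(q_\sigma\|p_\sigma)\le49\eta^2/(2\sigma^2)$. Also $M_q(s)=e^{4\eta}M_p(e^{-2\eta}s)$. Proposition 3.4 with $\hat p=p$ and $h=\eta$ gives
$$\|U-D^p_\sigma(U+\sigma Z)\|_*^2\le M_p(e^{-\eta}\sigma)+C(1+\sigma^2)\eta .$$
Hence
$$\sqrt{M_p(\sigma)}\le\sqrt{M_p(e^{-\eta}\sigma)+C(1+\sigma^2)\eta}+7\eta+\omega(7\eta).$$
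Since $M_p\le1$, the two bounds imply $\sup_p\Delta_p(\sigma,\eta)\to0$. ∎

## B. Proofs of Sections 3.2 and 3.3

### B.1 Proof of Proposition 3.7

Since $M_p\le1$, we may assume that $\eta$ is smaller than a universal constant. It suffices to bound $M_p(e^\eta\sigma)-M_p(\sigma)$, and then to replace $(\sigma,\eta)$ by $(e^{-\eta}\sigma,2\eta)$.

**Changing the noise level.** Let $\mathbb E$ refer to $Y=X+\sigma Z$, and $\mathbb E'$ to $Y=X+\sqrt{1+\theta}\,\sigma Z$, where $0\le\theta\le1/2$. On a square $Q$ of side $L$, the likelihood ratio has second moment $(1-\theta^2)^{-L^2/2}\le e^{\theta^2L^2}$. For a bounded function $g$ of $(X,Y_Q)$, the Cauchy–Schwarz inequality gives
$$\mathbb E'|g|\le e^{\theta^2L^2/2}(\mathbb Eg^2)^{1/2},\tag{12}$$
$$|\mathbb E'g-\mathbb Eg|\le2\theta L\sup|g|\qquad\text{if }\theta L\le1.\tag{13}$$
If $n\le\eta^{-3/4}$, apply (13) on the whole grid to the loss of $D^p_\sigma$, with $\theta=e^{2\eta}-1$. This gives the bound $C\eta^{1/4}$, which is sufficient. We now assume $n>\eta^{-3/4}$.

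**Choice of a scale.** Let $N$ be the largest integer with $N^N\le\eta^{-1/2}$. Then $\log N\ge\frac12\log\log(1/\eta)$ for small $\eta$. Tile the grid by squares of side $N^N$, leaving out a fraction at most $2\eta^{1/4}$ of the pixels. Subdivide these squares into nested tiles of side $N^j$, for $0\le j\le N$.

On each tile $Q$ of side $N^j$, consider the patch estimator $\mathbb E[X_Q|Y_Q]$ and the oracle estimator
$$\mathbb E[X_Q|Y_Q,X_{Q^c}]=\mathbb E[X_Q|Y,X_{Q^c}].$$
Let $P_j(s)$ and $O_j(s)$ be their risks at level $s$, averaged over the tiled pixels. On each tile, the risk of $D^p_s$ lies between the two. Hence
$$M_p(e^\eta\sigma)-M_p(\sigma)\le P_j(e^\eta\sigma)-O_j(\sigma)+2\eta^{1/4}.\tag{14}$$

Let $G_j$ be the image formed by the oracle estimators for level $\sigma$, viewed as a fixed function of $(X,Y)$. At each pixel the conditioning $\sigma$-fields decrease with $j$. By (5), $O_j(\sigma)-O_{j-1}(\sigma)$ is the mean square of $G_j-G_{j-1}$ under $\mathbb E$. These $N$ increments sum to at most $1$. Fix $j\ge1$ whose increment is at most $1/N$, and set
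$$L=N^j,\qquad a=\sqrt{\tfrac12\log N},\qquad\theta=\frac aL,\qquad s=\sqrt{1+\theta}\,\sigma .$$
For small $\eta$, we have $\eta^{1/2}\le\theta\le1/2$.

**The oracle tolerates the extra noise.** For numbers in $[-1,1]$, we have $(x-g)^2\le(x-g')^2+4|g-g'|$. Use $G_j$ as an estimator at level $s$. Apply (12) to $G_j-G_{j-1}$ on tiles of side $L$, and (13) to the loss of $G_{j-1}$ on tiles of side $L/N$. This gives
$$O_j(s)\le O_{j-1}(\sigma)+\frac{8a}N+\frac{4e^{a^2/2}}{\sqrt N}\le O_j(\sigma)+\frac{8a}N+4N^{-1/4}.$$

**The extra noise cancels the advantage of the oracle.** We have $\log(s/(e^\eta\sigma))=\frac12\log(1+\theta)-\eta\ge\theta/4$. Apply Lemma A.1 on each tile, with $S=X_{Q^c}$ and dimension $L^2$. By Assumption 3.6,
$$P_j(e^\eta\sigma)\le O_j(s)+\frac{4s^2}\theta\cdot\frac JL\le O_j(s)+\frac{6J\sigma^2}a .$$
Inserting the last two displays in (14) gives the bound $C(1+J\sigma^2)/a$, as required. The last claim of the proposition follows from Theorem 3.2. ∎

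### B.2 Proof of Proposition 3.8

Grouping pixels into square blocks preserves the hypotheses, so we may take $B=\{0\}$. Below, $c$ denotes constants depending only on the channel. The Markov property gives $I(X_Q;X_{Q^c})\le JL$ for squares of side $L$. Define the conditional entropies
$$H=H(Y_0|Y_{\ne0}),\qquad H_\ell=H(Y_0|Y_{\ne0},X_{\Lambda_\ell^c}).$$
The sequence $H_\ell$ increases to a limit $H_\infty\le H$. We show that $H\le H_\infty$.

Fix $a>0$ and $\ell$, and let $Q$ be a square of large side $L$. Let $Y^\theta$ be obtained from $Y_Q$ by erasing each pixel independently with probability $\theta$. Differentiating the erasure probabilities gives
$$-\frac d{d\theta}I(X_{Q^c};Y^\theta)=\sum_{v\in Q}I(X_{Q^c};Y_v\mid Y^\theta_{\ne v}).$$
Since $I(X_{Q^c};Y_Q)\le JL$, this sum is at most $JL^2/a$ for some $\theta\le a/L$. Moreover $H(Y_v|Y^\theta_{\ne v})\ge H$. For this $\theta$,
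$$H\le\frac Ja+\frac1{L^2}\sum_{v\in Q}H(Y_v\mid Y^\theta_{\ne v},X_{Q^c}).\tag{15}$$

Let $v+\Lambda_\ell\subset Q$. Let $\pi_v$ be the conditional law of $Y_v$ given $(Y_{\ne v},X_{Q^c})$, and $\pi'_v$ its conditional law given $(Y_{\ne v},X_{(v+\Lambda_\ell)^c})$. They depend on $Y$ only inside $Q$ and inside $v+\Lambda_\ell$, respectively. Their entries are bounded below by the smallest entry of the channel. By Pinsker's inequality,
$$\mathbb E\|\pi_v-\pi'_v\|_1^2\le2(H_\infty-H_\ell).$$

Fill the erased pixels with independent uniform symbols, and evaluate both predictors on the filled image. Given $X$, the likelihood ratio of this image with respect to $Y_Q$ has second moment at most $(1+c\theta^2)^{L^2}\le e^{ca^2}$. The two predictors therefore still differ by at most $ce^{ca^2}\sqrt{H_\infty-H_\ell}$ in mean. In addition, $\pi'_v$ is unchanged unless a pixel of $v+\Lambda_\ell$ was erased.

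The logarithmic loss of $\pi_v$ on the filled image bounds the entropy in (15). Hence
$$H(Y_v\mid Y^\theta_{\ne v},X_{Q^c})\le H_\ell+ce^{ca^2}\sqrt{H_\infty-H_\ell}+c\,\theta\,|\Lambda_\ell| .$$
The remaining pixels form a fraction $O(\ell/L)$ of $Q$. Letting $L\to\infty$, then $\ell\to\infty$, then $a\to\infty$ in (15) gives $H\le H_\infty$.

By Pinsker's inequality, the conditional law of $Y_0$ given $(Y_{\ne0},X_{\Lambda_\ell^c})$ now converges in $L^1$ to its conditional law given $Y_{\ne0}$. The rows of the channel are linearly independent, so the same holds for $X_0$. Bayes' formula, whose denominator is bounded below, adds $Y_0$ to both conditionings. ∎

### B.3 Proof of Proposition 3.10

Couple $x_k$ optimally with $X\sim p$, independently of $Z_k$. By Proposition 3.3, and by the Lipschitz bound in case (b), both $D_\sigma(x_k+\sigma Z_k)$ and $D^p_\sigma(x_k+\sigma Z_k)$ are within $\beta$ of $D^p_\sigma(X+\sigma Z_k)$. This proves the first claim.

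Write (1) as $x_{k+1}=x_k-\gamma(\nabla\mathcal J(x_k)+b_k+\xi_k)$, where $b_k$ is the conditional bias and $\xi_k$ is centered given $(x_k,y)$. Then
$$\|b_k\|_*\le\frac{2\alpha\beta}{\sigma^2},\qquad\|\xi_k\|_*\le\frac\alpha{\sigma^2}\|D_\sigma(x_k+\sigma Z_k)-X\|_*\le\frac\alpha{\sigma^2}(\beta+\sigma).$$
The Jacobian of $D^p_\sigma$ is positive semidefinite, so $\nabla^2\mathcal R_\sigma\preceq I/\sigma^2$. The descent inequality therefore holds for $\mathcal J$ with constant $L_{\mathcal J}$. Since $\gamma L_{\mathcal J}\le1$,
$$\frac{\mathbb E\mathcal J(x_{k+1})-\mathbb E\mathcal J(x_k)}d\le-\frac\gamma2\|\nabla\mathcal J(x_k)\|_*^2+\frac\gamma2\|b_k\|_*^2+\frac{\gamma^2L_{\mathcal J}}2\|\xi_k\|_*^2 .$$
Summing over $k$ and using $\mathcal J\ge0$ gives the second claim. ∎

## C. Proof of Proposition 4.1

In (a), (b) and (d), take $p=\mathcal N(0,I)$. Then $D^p_1(z)=z/2$ and $M_p(s)=s^2/(1+s^2)$. Thus $\Delta_p(\sigma,\eta)\le\eta$, and every level with $\sigma^2\ge1/2$ is $2$-regular.

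**(a)** Let $\hat p$ be the equal mixture of $p$ and the point mass at $0$, so that $\kappa\le(\log2)/d$. Then
$$D^{\hat p}_1(X)=\frac{X/2}{1+2^{d/2}e^{-\|X\|^2/4}} .$$
Since $\frac12\log2>\frac14$, the denominator tends to infinity in probability. The error therefore tends to $\|X/2\|_*=1/2$.

**(b)** The sphere of radius $\sqrt d$ can be covered by $2^{d/2+o(d)}$ caps of angular radius $\pi/4$ (Wyner, 1967). Let $\mathcal C$ be the set of their centers, and let $\hat p$ be uniform on $\mathcal C$. Choose $c=c(Y)\in\mathcal C$ with $\langle Y,c\rangle\ge\|Y\|\sqrt{d/2}$. The affine function
$$A(z)=\langle z,c\rangle-\frac d2-\log|\mathcal C|$$
lies below $f^{\hat p}$. We have $f^p(z)=\|z\|^2/4-\frac d2\log2$ and $\mathbb E\|Y\|\sim\sqrt{2d}$. Consequently
$$\mathbb Ef^p(Y)-o(d)\le\mathbb EA(Y)\le\mathbb Ef^{\hat p}(Y)\le\mathbb Ef^p(Y).$$
In particular, $\kappa\to0$.

Let $v=c-Y/2$, so that $1-1/\sqrt2\le\|v\|_*\le2$. For $\theta>0$, convexity gives
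$$\theta\langle D^{\hat p}(Y+\theta v),v\rangle\ge f^{\hat p}(Y+\theta v)-f^{\hat p}(Y)\ge\theta\langle c,v\rangle-\big(f^{\hat p}(Y)-A(Y)\big).$$
Subtract $\theta\langle Y/2,v\rangle$, take expectations and apply the Cauchy–Schwarz inequality. We obtain
$$\|D^{\hat p}(Y+\theta v)-Y/2\|_*\ge\|v\|_*-o(1)/\theta .$$
Take $W=\theta v$, with $\theta\to0$ slowly enough.

**(c)** Define $\theta$ by $\delta^2=9\theta^3$. Set $d_1=\lfloor\theta d\rfloor$ and $(t_0,t_1,t_2)=(1-3\theta,1-2\theta,1-\theta)$. By the Gaussian coding theorem (Shannon, 1959), there are codes in the ball of radius $\sqrt{d_1}$ of $\mathbb R^{d_1}$, with rate tending to $\frac12\log(1+t_1)$, whose error probability at noise variance $1/t_2$ is exponentially small. Let $p$ be uniform on such a code, padded with zeros. Let $m(t)$ be the optimal risk per code coordinate at noise variance $1/t$.

For $t\ge t_2$, the risk $m(t)$ is exponentially small. So is its derivative, since $|m'(t)|=d_1^{-1}\mathbb E\operatorname{tr}\Sigma_t^2\le d_1m(t)$, where $\Sigma_t$ is the posterior covariance. This gives $\Delta_p(1,\eta)\le2\eta$ for $\eta\le\theta/2$ and large $d$. For $\eta>\theta/2$, the same bound follows from $M_p\le\theta$. Hence $\sigma=1$ is $2$-regular.

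Fano's inequality and (6) give $\int_0^{t_2}m(t)\,dt\to\log(1+t_1)$. Linear estimation gives $m(t)\le1/(1+t)$. Since $m$ is nonincreasing,
$$2\theta\,m(t_0)\ge\log\frac{1+t_1}{1+t_0}-o(1)\ge\frac\theta2-o(1).$$
Take $U=\sqrt{t_0}\,X$, so that $\|U-X\|_*^2\le9\theta^3=\delta^2$. Any function of $U+Z$ estimates $X$ with risk at least $\theta/4-o(1)$, while $M_p(1)\to0$. The left side of (4) is therefore at least $\theta/4-o(1)$, which exceeds $\delta^{2/3}/9$ for large $d$.

**(d)** Keep the model of (b), and let $\theta=\sqrt{50\kappa_0}\le1$. Write $k(t)$ for the value of $\kappa$ at noise variance $1/t$. We know that $k(1)\to0$.

At $t=1+\theta$, the posterior sample $X'$ of Section A.2 takes at most $|\mathcal C|$ values, while $Y\sim\mathcal N(0,(1+1/t)I)$. The Gaussian rate-distortion bound gives
$$t\,\|Y-X'\|_*^2\ge(1+t)\,|\mathcal C|^{-2/d}=1+\frac\theta2-o(1).$$
By (8), after scaling, $\sqrt{2k(1+\theta)}\ge\sqrt{1+\theta/2}-1-o(1)\ge\theta/5$ for large $d$. Thus $k(1+\theta)\ge\kappa_0$.

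The nondecreasing function $k$ therefore goes from at most $\kappa_0/2$ to $\kappa_0$ within $[1,1+\theta]$. At some $t$ in this interval, $k(t)\le\kappa_0$ and $2k'(t)\ge\kappa_0/\theta=\sqrt{\kappa_0/50}$. By (2), $2k'(t)$ is the left side of (4) with $U=X$ and $\sigma^2=1/t$. ∎

## D. Discussion on Assumptions

- **Proximity to the prior.** Stability can fail far from the prior. If $p$ is uniform on the two constant images $\pm\mathbf 1$, then $D^p_\sigma(z)=\tanh(\langle z,\mathbf 1\rangle/\sigma^2)\mathbf 1$. As $d\to\infty$, the re-noised images $\pm\delta\mathbf 1+\sigma Z$ are sent to $\pm\mathbf 1$, however small $\delta>0$ is.
- **Structure of the learned denoiser.** Some condition such as Assumption 3.9 is necessary. When the two noisy laws are nearly singular, an arbitrary map can be altered on the re-noised iterates at a vanishing cost in training loss. Case (a) asks that the denoiser comes from some probability law, with no Lipschitz bound. Case (b) covers Lipschitz networks, with no probabilistic structure.
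- **Size of the constants.** We have not optimized $C$. Proposition 3.7 excludes jumps, but its modulus is too slow for numerical use. The polynomial rates (4) hold at regular levels.
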